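# Convergence of Adaptive Finite Elements for Optimally Controlled Obstacle Problems without Limit Density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study piecewise linear finite elements for the distributed optimal control of the obstacle problem for the Laplacian, with a tracking objective and no control constraints. Gaevskaya, Hintermüller, Hoppe, and Löbhard showed in two dimensions that bounded sequences of discrete C-stationary points accumulate at almost C-stationary points if the finite element spaces are limit dense. Adaptive refinement does not guarantee this density.

We add computable terms on the discrete contact set to their residual estimator and prove that the resulting adaptive method needs no density assumption. Suppose that the meshes remain shape regular and that each step refines an element with nearly maximal indicator. Then, for any choice of discrete C-stationary points, the controls and states are precompact in $L^2\times H_0^1$, and all accumulation points are C-stationary in the capacitary sense. This holds on polyhedral Lipschitz domains of any dimension $N\ge2$ and for any obstacle in $H_0^1$. The limits are S-stationary if the discrete points are global minimizers, or local minimizers with a uniform radius. Along convergent subsequences the adjoint states converge weakly. They converge strongly, and the estimator tends to zero, if the limiting adjoint multiplier annihilates the limiting adjoint state.

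**Keywords** Adaptive finite elements • Convergence • Obstacle problem • Optimal control • Stationarity

**Mathematics Subject Classification (2020).** Primary 65K15; Secondary 49M25, 65N30, 65N50.

## 1 Introduction

The subject of this paper is the convergence of adaptive finite element methods for the optimal control of the obstacle problem. Since the control-to-state map is not differentiable and the reduced objective is in general not convex, optimality is described by a hierarchy of conditions, among them C- and S-stationarity [9, 11, 16, 17, 20, 21]. A priori error estimates are given in [15], and goal-oriented adaptive methods in [4, 10, 14].

The closest earlier result is due to Gaevskaya, Hintermüller, Hoppe, and Löbhard [7, Theorem 4.2]. They obtain subsequential convergence of discrete C-stationary points to almost C-stationary points. They assume that $N=2$, that the obstacle satisfies $\Delta\psi\in L^2(\Omega)$, that the points are bounded or globally optimal, and that the spaces are nested and limit dense. Ahmad Ali, Deckelnick, and Hinze [1] reach S-stationary limits for $N\le3$ and $\psi\in H^2(\Omega)$. They require the maximal mesh size to tend to zero, the controls to be bounded, and certain nodal quotients of dual and primal variables to be bounded below. Neither theorem applies to a loop that leaves part of the mesh unrefined, as estimators localized to the inactive set are designed to do.

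Convergence without density is known for linear problems [18, 23], obstacle problems [8, 24], convex control problems [13], and nonconvex problems with differentiable state maps [2, 12]. We know of no such result for the present problem. We follow the plan of Siebert [23], which is to show that the largest indicator tends to zero and then to pass to the limit in the residuals. That argument starts from strong convergence of the discrete solutions, which is not available here. The adjoint states solve Dirichlet problems on varying sets, and such solutions may converge only weakly [5]. In addition, the complementarity conditions must be recovered across the interface between refined and unrefined regions.

Sections 2 and 3 contain the setting and the estimator, which is that of [7] supplemented by data terms and terms on the discrete contact set. The first main result, Theorem 4.1, replaces limit density by a computable condition on the indicators. It holds for arbitrary shape regular meshes, $N\ge2$, and $\psi\in H_0^1(\Omega)$, and it needs neither a boundedness hypothesis nor a discrete maximum principle. It gives C-stationary limits, and S-stationary limits for minimizers with a uniform radius. The second main result, Theorem 5.1, shows that the adaptive loop enforces this condition under standard assumptions on marking and refinement. Its proof replaces strong convergence by an estimate that prevents energy from concentrating on small elements. Section 6 shows that the estimator of [7] alone would not suffice in Theorem 4.1, and that S-stationarity can fail without the uniform radius. We prove no convergence rates.

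## 2 The Control Problem and Its Stationarity Systems

### 2.1 Notation and Auxiliary Results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded polyhedral Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_{k,D}$ and $|\cdot|_{k,D}$ for the norm and seminorm of $H^k(D)$, and $\|\cdot\|_{\infty,D}$ for the norm of $L^\infty(D)$. The index $D=\Omega$ is omitted. The space $V:=H_0^1(\Omega)$ carries the norm $|\cdot|_1$, its dual $V^*$ the norm $\|\cdot\|_*$, and $A:=-\Delta:V\to V^*$. The cones of nonnegative elements are $V_+$ and $V_+^*$. We set $v^\pm:=\max(\pm v,0)$ and $\mathcal D(\Omega):=C_c^\infty(\Omega)$. Statements holding quasi-everywhere (q.e.) refer to quasi-continuous representatives.

**Lemma 2.1.** *(i) For $z\in V_+$ and $v\in V$ the following are equivalent:*

- *(a) $v\ge0$ q.e. on $\{z=0\}$;*
- *(b) $v$ lies in the closure of $\{w\in V\mid w+tz\ge0\text{ for some }t>0\}$;*
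- *(c) $\langle\tau,v\rangle\ge0$ for all $\tau\in V_+^*$ with $\langle\tau,z\rangle=0$.*

*(ii) For $w\in H^1(\Omega)$ and $\varepsilon>0$ there is $\delta>0$ such that $|w|_{1,U}\le\varepsilon$ for every measurable $U\subset\Omega$ with $\|w\|_{0,U}\le\delta$.*

*Proof.* The equivalence of (a) and (b) is Mignot's description of the tangent cone [16]; see also [3, Theorem 6.57]. That of (b) and (c) is the bipolar theorem. For (ii), split $U$ at the level $|w|=t$. The integral of $|\nabla w|^2$ over $\{|w|\le t\}$ tends to zero with $t$, because $\nabla w=0$ a.e. on $\{w=0\}$. The rest of $U$ has measure at most $\delta^2/t^2$. □

### 2.2 The Control Problem

Given $f,y^d,u^d\in L^2(\Omega)$, $\psi\in V$, and $\alpha>0$, we minimize

$$
\tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u-u^d\|_0^2 \tag{2.1}
$$

over $(y,u)\in V\times L^2(\Omega)$, subject to the obstacle problem

$$
z:=\psi-y\in V_+,\qquad \sigma:=f+u-Ay\in V_+^*,\qquad\langle\sigma,z\rangle=0. \tag{2.2}
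$$

The active set is $\mathcal A:=\{z=0\}$.

### 2.3 Stationarity Systems

**Definition 2.2.** Let $(y,\sigma,u)$ satisfy (2.2), suppose that $p:=\alpha(u-u^d)\in V$, and set $\mu:=y^d-y-Ap$. The point is *C-stationary* if

$$
\langle\sigma,|p|\rangle=0, \tag{2.3a}
$$

$$
\langle\mu,v\rangle=0\quad\text{for all }v\in V\text{ with }v=0\text{ q.e. on }\mathcal A, \tag{2.3b}
$$

$$
\langle\mu,\varphi p\rangle\ge0\quad\text{for all }0\le\varphi\in C^\infty(\bar\Omega). \tag{2.3c}
$$

It is *S-stationary* if in addition

$$
p\ge0\text{ q.e. on }\mathcal A,\qquad\langle\mu,v\rangle\ge0\text{ for all }v\in V_+\text{ with }\langle\sigma,v\rangle=0. \tag{2.4}
$$

**Remark 2.3.** These are the capacitary notions compared in [9]; S-stationarity is the system of Mignot and Puel [17]. Conditions (2.3b) and (2.3c) imply the properties (2.13f), (2.13g), (2.13i), and (4.1h) of $\mu$ obtained in [7]. Condition (2.3a) is the identity [7, (4.5)], through which the vanishing of $p$ on the strongly active set is derived there. We keep it in this form, since $\sigma$ can have full topological support and still annihilate a nonzero element of $V_+$ (Example 6.2). The topological condition [7, (2.13j)] defines a different notion of C-stationarity, which is asserted neither in [7, Theorem 4.2] nor here.

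## 3 Discretization and Error Estimator

### 3.1 Meshes and Interpolation

All meshes $\mathcal T_h$ are conforming triangulations of $\bar\Omega$ into closed simplices, with a common bound on the shape regularity. The constants $C$ and those hidden in $\lesssim$ depend only on this bound, on $\Omega$, and on the data.

Let $W_h$ be the space of continuous piecewise affine functions, $V_h:=W_h\cap V$, $b_a$ the hat function of the vertex $a$, and $I_h$ the nodal interpolation operator. We write $h_D:=\operatorname{diam}D$ and $h_a:=\max_{T\ni a}h_T$. The patches $\omega_a$ and $\omega_T$ are the unions of the elements meeting $a$ and $T$. Fix $K\ge2$ such that $h_T\le Kh_{T'}$ whenever $T\cap T'\neq\emptyset$. The function $\sum_ah_ab_a$ has a uniformly bounded gradient, and $\Omega$ is a Lipschitz domain. Hence

$$
h_{T'}\lesssim h_T+\operatorname{dist}(T,T'). \tag{3.1}
$$

Set $\|v\|_{h,T}:=h_T^{-1}\|v\|_{0,T}+|v|_{1,T}$, so that $\|b_av\|_{h,T}\lesssim\|v\|_{h,T}$. Whenever the right-hand side is finite,

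$$
\|v-I_hv\|_{h,T}\lesssim|T|^{1/2}\min\big(\|\nabla v\|_{\infty,T},\,h_T\|D^2v\|_{\infty,T}\big). \tag{3.2}
$$

Let $\Pi_h:V\to V_h$ be the Scott–Zhang operator [22]. For all vertices $a$ and all $\varphi\in\mathcal D(\Omega)$,

$$
\|v-\Pi_hv(a)\|_{0,\omega_a}\lesssim h_a|v|_{1,\omega_a},\qquad|v-\Pi_hv|_{1,T}\lesssim|v-\varphi|_{1,\omega_T}+h_T|\varphi|_{2,\omega_T}. \tag{3.3}
$$

We take $\psi_h:=\Pi_h\psi$ and let $u_h^d\in W_h$ be the Clément interpolant of $u^d$, so that

$$
\|u^d-u_h^d\|_{0,T}\lesssim\|u^d-\varphi\|_{0,\omega_T}+h_T|\varphi|_{1,\omega_T}. \tag{3.4}
$$

### 3.2 Discrete Stationary Points

For $\lambda\in V^*$ and an interior vertex $a$, put $\lambda(a):=\langle\lambda,b_a\rangle$. Given $u\in L^2(\Omega)$, the discrete state $y_h=S_hu\in V_h$ is determined by the requirement that $z_h:=\psi_h-y_h$ and $\sigma_h:=f+u-Ay_h\in V^*$ satisfy

$$
z_h(a)\ge0,\qquad\sigma_h(a)\ge0,\qquad z_h(a)\sigma_h(a)=0 \tag{3.5}
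$$

at all interior vertices. The discrete problem is to minimize over $W_h$ the functional

$$
J_h(u):=\tfrac12\|S_hu-y^d\|_0^2+\tfrac\alpha2\|u-u_h^d\|_0^2 .
$$

**Definition 3.1.** Let $u_h\in W_h$ be such that $p_h:=\alpha(u_h-u_h^d)\in V_h$. Let $y_h,z_h,\sigma_h$ belong to $u_h$, and set $\mu_h:=y^d-y_h-Ap_h\in V^*$. The point is *discrete C-stationary* if, at all interior vertices,

$$
p_h(a)\sigma_h(a)=0,\qquad z_h(a)\mu_h(a)=0,\qquad p_h(a)\mu_h(a)\ge0. \tag{3.6}
$$

It is *discrete S-stationary* if also $p_h(a),\mu_h(a)\ge0$ whenever $z_h(a)=\sigma_h(a)=0$.

These are the nodal conditions of [7], where our $\sigma_h,\mu_h$ are denoted by $\hat\sigma_h,\hat\mu_h$. Discrete minimizers exist. Since the controls act surjectively on $V_h^*$, the linear independence constraint qualification for complementarity constraints holds, and every local minimizer is discrete S-stationary [15, 20].

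We first show that the boundedness assumed in [7] is automatic.

**Lemma 3.2.** *Every discrete C-stationary point satisfies*

$$
|y_h|_1+|p_h|_1+\|u_h\|_0+\|\sigma_h\|_*+\|\mu_h\|_*\lesssim1 .
$$

*Proof.* Put $e:=y^d-y_h$. From $\langle\mu_h,p_h\rangle\ge0$ we get $|p_h|_1\lesssim\|e\|_0$. Adding $\langle\sigma_h,p_h\rangle=0$ and $\langle\mu_h,z_h\rangle=0$ gives

$$
\|e\|_0^2+\alpha^{-1}\|p_h\|_0^2=(\nabla p_h,\nabla\psi_h)-(f+u_h^d,p_h)+(e,y^d-\psi_h)\lesssim\|e\|_0 .
$$

This bounds $e$, $p_h$, $u_h$, and $\mu_h$. The identity $\langle\sigma_h,z_h\rangle=0$ reads

$$
|z_h|_1^2=(\nabla\psi_h,\nabla z_h)-(f+u_h,z_h) \tag{3.7}
$$

and bounds the remaining terms. □

### 3.3 The Residual Estimator

A *cell* $D$ is an element or an interior face. Elementwise integration by parts yields

$$
\langle\sigma_h,v\rangle=\sum_D\int_DR_D^{(1)}v,\qquad\langle\mu_h,v\rangle=\sum_D\int_DR_D^{(2)}v,\qquad v\in V.
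$$

On elements, $R^{(1)}_T=f+u_h$ and $R_T^{(2)}=y^d-y_h$. On a face $E$, $-R_E^{(1)}$ is the sum of the two outer normal derivatives of $y_h$, and $-R_E^{(2)}$ is that of $p_h$.

We call $D$ *active* if $z_h=0$ on $D$, and *strongly active* if $\sigma_h(a)>0$ at each vertex of $D$ not on $\Gamma$. On strongly active cells $z_h=p_h=0$. Let $c_D$ be the positive part of the mean value of $R_D^{(1)}$ if $D$ is strongly active, and $c_D:=0$ otherwise. Let $s_h:=1$ where $p_h\ge0$ and $s_h:=-1$ elsewhere. Define

$$
\rho_D^{(1)}:=R_D^{(1)}-c_D,\qquad
\rho_D^{(2)}:=\begin{cases}\big(s_hR_D^{(2)}+c_D/h_D\big)^-&\text{if }D\text{ is active},\\ R_D^{(2)}&\text{otherwise}.\end{cases} \tag{3.8}
$$

The indicators are given by

$$
(\eta_T^{(i)})^2:=h_T^2\|\rho_T^{(i)}\|_{0,T}^2+\sum_{E\subset T}h_E\|\rho_E^{(i)}\|_{0,E}^2,\qquad
\operatorname{osc}_T^2:=|\psi-\psi_h|_{1,T}^2+\|u^d-u_h^d\|_{0,T}^2,
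$$

and $\eta_T^2:=(\eta_T^{(1)})^2+(\eta_T^{(2)})^2+\operatorname{osc}_T^2$. Their $\ell^2$-sums over $\mathcal T_h$ are denoted by $\eta_h^{(i)}$, $\operatorname{osc}_h$, and $\eta_h$. We also set

$$
\hat\eta_h:=\max_{T\in\mathcal T_h}h_T\eta_T .
$$

Up to conventions at $\Gamma$, the estimator of [7] consists of $\rho_D^{(1)}$ on the cells that are not strongly active and $\rho_D^{(2)}$ on those that are not active. Testing the sign of residuals in the contact set follows [6, 19], as does the use of the partition of unity below. The term $c_D/h_D$ is a local, mesh-dependent version of the lower bound on $\mu$ by a multiple of $\sigma$ in [1].

The added terms do not force refinement everywhere. For instance, let $\psi=u^d=0$, and suppose that $T$ and its neighbors are strongly active. Then $\eta_T=0$ if $f$ is constant on $T$ with $f\ge h_T(y^d)^-$.

The scaled trace inequality gives

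$$
\sum_D\int_D|\rho_D^{(i)}|\,|v|\lesssim\sum_T\eta_T^{(i)}\|v\|_{h,T}. \tag{3.9}
$$

Moreover, $\|\rho_D^{(i)}\|_{0,D}\le\|R_D^{(i)}\|_{0,D}$. Subtracting a local mean of $\nabla\varphi$ in the jumps, we find for every $\varphi\in\mathcal D(\Omega)$

$$
\begin{aligned}
\eta_T^{(1)}&\lesssim h_T\|f+u_h\|_{0,T}+|y_h-\varphi|_{1,\omega_T}+h_T|\varphi|_{2,\omega_T},\\
\eta_T^{(2)}&\lesssim h_T\|y^d-y_h\|_{0,T}+|p_h-\varphi|_{1,\omega_T}+h_T|\varphi|_{2,\omega_T}.
\end{aligned} \tag{3.10}
$$

In particular $\eta_h\lesssim1$. Finally, if $vp_h\ge0$ and $v$ vanishes wherever $p_h$ does, then

$$
R_D^{(2)}v\ge-|\rho_D^{(2)}|\,|v|\quad\text{on every cell }D. \tag{3.11}
$$

Indeed, on an active cell $c_Dv=0$, and hence $R_D^{(2)}v=(s_hR_D^{(2)}+c_D/h_D)|v|$.

### 3.4 A Posteriori Control of the Stationarity Conditions

For $v\in V_+$ define $M_hv\in V_h\cap V_+$ at interior vertices by

$$
M_hv(a):=\min_{D\ni a}\frac{\int_Dvb_a}{\int_Db_a}.
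$$

The Poincaré, Friedrichs, and trace inequalities give, for all vertices,

$$
\|v-M_hv(a)\|_{0,\omega_a}\lesssim h_a|v|_{1,\omega_a}. \tag{3.12}
$$

The estimator bounds the violation of the continuous sign and complementarity conditions, with no consistency error.

**Proposition 3.3.** *For every discrete C-stationary point, every $v\in V_+$, and every $0\le\varphi\in C^\infty(\bar\Omega)$,*

$$
0\le\langle\sigma_h,M_hv\rangle\le\langle\sigma_h,v\rangle+C\eta_h^{(1)}|v|_1, \tag{3.13a}
$$

$$
|\langle\sigma_h,|p_h|\rangle|\lesssim\eta_h^{(1)}, \tag{3.13b}
$$

$$
|\langle\mu_h,\min(\varphi,z_h)\rangle|\lesssim\sum_T\eta_T^{(2)}\|(1-I_h)\min(\varphi,z_h)\|_{h,T}\lesssim\eta_h^{(2)}(1+\|\nabla\varphi\|_\infty), \tag{3.13c}
$$

$$
\langle\mu_h,\varphi p_h\rangle\ge-C\eta_h^{(2)}\|\varphi\|_{W^{1,\infty}(\Omega)}. \tag{3.13d}
$$

*Proof.* Write $v-M_hv=\sum_a(v-M_hv(a))b_a$. Each summand has a nonnegative integral over each cell. As $c_D\ge0$,

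$$
\langle\sigma_h,v-M_hv\rangle\ge\sum_a\sum_D\int_D\rho_D^{(1)}(v-M_hv(a))b_a ,
$$

and (3.13a) follows from (3.9) and (3.12).

By (3.6), $\langle\sigma_h,I_h|p_h|\rangle=0$. The function $(1-I_h)|p_h|$ vanishes on strongly active cells, so (3.9) and (3.2) give (3.13b). In the same way, $\langle\mu_h,I_h\min(\varphi,z_h)\rangle=0$, and $(1-I_h)\min(\varphi,z_h)$ vanishes on active cells. This gives (3.13c).

For (3.13d), let $t_a$ be the value of $\varphi p_h$ on $\omega_a$ closest to zero. If $t_a\ne0$, then $a$ is interior and $t_a$ has the sign of $p_h(a)$, so $t_a\mu_h(a)\ge0$. Thus $\langle\mu_h,\varphi p_h\rangle\ge\sum_a\langle\mu_h,v_a\rangle$ with $v_a:=(\varphi p_h-t_a)b_a$. Inequality (3.11) applies to $v_a$, and $\|v_a\|_{h,T}\lesssim\|\varphi\|_{W^{1,\infty}(\Omega)}\|p_h\|_{1,\omega_a}$. Now use (3.9). □

## 4 Convergence Analysis on Arbitrary Meshes

Let $(\mathcal T_n)$ be any uniformly shape regular sequence of meshes, not necessarily nested. We replace the index $h$ by $n$. For S-stationarity we will use the following condition.

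**(M)** There is $r_0>0$ such that $\liminf_n\big(J_n(u_n+w)-J_n(u_n)\big)\ge0$ for each $w\in L^2(\Omega)$ with $\|w\|_0<r_0$.

The $L^2$-projection onto $W_n$ does not increase $J_n$. Hence (M) holds for discrete global minimizers, and for minimizers on $L^2$-balls of a fixed radius around $u_n$.

**Theorem 4.1.** *Let $(y_n,\sigma_n,u_n)$ be discrete C-stationary points on $\mathcal T_n$ with $\hat\eta_n\to0$. Then every subsequence has a further subsequence along which*

$$
y_n\to y\text{ in }V,\quad\sigma_n\to\sigma\text{ in }V^*,\quad u_n\to u\text{ in }L^2(\Omega),\quad p_n\rightharpoonup p\text{ in }V,\quad\mu_n\rightharpoonup\mu\text{ in }V^*. \tag{4.1}
$$

*For every such subsequence the following holds.*

*(i) The point $(y,\sigma,u)$ is C-stationary, with adjoint state $p$ and multiplier $\mu$.*

*(ii) We have $\eta_n^{(1)}+\operatorname{osc}_n\to0$ and*

$$
\limsup_n|p_n-p|_1^2\le\langle\mu,p\rangle,\qquad\limsup_n(\eta_n^{(2)})^2\lesssim\langle\mu,p\rangle. \tag{4.2}
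$$

*(iii) If the discrete points are S-stationary and satisfy (M), then $(y,\sigma,u)$ is S-stationary.*

**Remark 4.2.** Limit density implies $\hat\eta_n\to0$. Indeed, $\eta_n\lesssim1$, and the maximal mesh size must tend to zero. Otherwise, along a subsequence, a fixed ball would lie in a single element, and all limits would be affine on it.

By (2.3b), the right-hand sides in (4.2) vanish if $p=0$ q.e. on $\mathcal A$. This is the case under strict complementarity, in the sense that $\langle\sigma,|v|\rangle=0$ implies $v=0$ q.e. on $\mathcal A$. It also holds for the exact solutions of both test problems in [7]. We do not know whether $p_n$ always converges strongly.

We divide the proof into lemmas. There are at most $C\delta^{-N}$ elements with $h_T\ge\delta$, so

$$
\sum_{h_T\ge\delta}\eta_T^2\lesssim\delta^{-N-2}\hat\eta_n^2\to0\quad\text{for each }\delta>0. \tag{4.3}
$$

On the other elements apply (3.3) and (3.4). Letting $n\to\infty$, then $\delta\to0$, and finally $\varphi$ tend to the datum shows that $\operatorname{osc}_n\to0$. Thus $\psi_n\to\psi$ in $V$ and $u_n^d\to u^d$ in $L^2(\Omega)$.

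By Lemma 3.2 we may pass to a subsequence with $y_n\rightharpoonup y$ and $p_n\rightharpoonup p$ in $V$. By Rellich's theorem, $u_n\to u:=u^d+p/\alpha$ in $L^2(\Omega)$. Further,

$$
z_n\rightharpoonup z:=\psi-y\in V_+,\qquad\sigma_n\rightharpoonup\sigma:=f+u-Ay,\qquad\mu_n\rightharpoonup\mu:=y^d-y-Ap.
$$

We fix this subsequence. In Lemmas 4.3 and 4.5, constants may also depend on the fixed test function $\varphi$.

### 4.1 Separation of Coarse and Fine Elements

Fix $k\in\mathbb N$. For $j=k+1,\dots,2k$ consider the union of the elements of $\mathcal T_n$ with $K^{-j-1}\le h_T<K^{-j}$. These $k$ sets have disjoint interiors. One of them, say $L$ with index $j=j(k,n)$, therefore satisfies

$$
|L|+\|p_n\|_{1,L}^2\lesssim1/k. \tag{4.4}
$$

Call a vertex *coarse* if $h_a\ge K^{-j}$ and *fine* otherwise. Set

$$
\chi=\chi_{k,n}:=\sum_{a\text{ coarse}}b_a,
$$

and let $F$ be the union of the elements on which $\chi\equiv0$. Elements on which $\chi$ is not constant lie in $L$. Elements in $F$ have $h_T\le K^{-k}$, and all others have $h_T\ge K^{-2k-1}$. By (3.9) and (4.3),

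$$
\sum_D\int_D|\rho_D^{(i)}|\,\chi|v|\le C_k\hat\eta_n|v|_1,\qquad v\in V, \tag{4.5}
$$

where $C_k$ is independent of $n$. We call a quantity $X_{k,n}$ *negligible* if $\lim_k\limsup_n|X_{k,n}|=0$.

**Lemma 4.3.** *Let $v=\varphi\in\mathcal D(\Omega)$, or let $v=\varphi p_n$ with $\varphi\in C^\infty(\bar\Omega)$. Then*

$$
v=\chi v+I_n((1-\chi)v)+e,\qquad\text{with }|e|_1\text{ negligible}. \tag{4.6}
$$

*Proof.* We have $e=\sum_{a\text{ fine}}(v-v(a))b_a$. Thus $e=0$ on elements where $\chi\equiv1$, $e=v-I_nv$ on $F$, and $|e|_{1,T}\lesssim|T|^{1/2}\|\nabla v\|_{\infty,T}$ on every element. Since $p_n$ is affine on $T$, in both cases

$$
|T|\big(\|\nabla v\|_{\infty,T}^2+\|D^2v\|_{\infty,T}^2\big)\lesssim|T|+\|p_n\|_{1,T}^2 .
$$

Hence (3.2) and (4.4) give $|e|_1^2\lesssim K^{-2k}+1/k$. □

### 4.2 C-Stationarity of the Limit

**Lemma 4.4.** *The limit satisfies (2.2) and (2.3a), and (4.1) holds. Moreover, $\eta_n^{(1)}\to0$ and $\limsup_n\eta_n^{(2)}\lesssim\limsup_n|p_n-p|_1$.*

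*Proof.* Apply $\sigma_n$ to (4.6) with $0\le v=\varphi\in\mathcal D(\Omega)$. The first term is at least $-C_k\hat\eta_n|\varphi|_1$, by $c_D\ge0$ and (4.5). The second is nonnegative by (3.5), and the third is negligible. Hence $\sigma\in V_+^*$. Passing to the limit in (3.7) gives

$$
|z|_1^2\le\lim_n|z_n|_1^2=(\nabla\psi,\nabla z)-(f+u,z)=|z|_1^2-\langle\sigma,z\rangle\le|z|_1^2 .
$$

So $\langle\sigma,z\rangle=0$ and $z_n\to z$ in $V$, which proves (2.2) and (4.1).

Use (4.3) for $h_T\ge\delta$ and (3.10) for $h_T<\delta$. Letting $\delta\to0$, we obtain

$$
\limsup_n\eta_n^{(1)}\lesssim|y-\varphi|_1,\qquad\limsup_n\eta_n^{(2)}\lesssim\limsup_n|p_n-\varphi|_1,
$$

with constants independent of $\varphi\in\mathcal D(\Omega)$. Let $\varphi\to y$ and $\varphi\to p$, respectively.

Finally, $|p_n|\rightharpoonup|p|$ in $V$ and $\sigma_n\to\sigma$ strongly. Thus (3.13b) yields (2.3a). □

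**Lemma 4.5.** *Condition (2.3b) holds.*

*Proof.* Fix $0\le\varphi\in\mathcal D(\Omega)$, and put

$$
w_n:=z_n-\varphi,\qquad w:=z-\varphi,\qquad v_n:=\min(\varphi,z_n)=z_n-w_n^+ .
$$

For $\delta>0$ let $U_n$ be the union of the elements with $h_T<\delta$ that contain a zero of $w_n$. On the other elements with $h_T<\delta$, the function $v_n$ equals $z_n$ or $\varphi$, so $\|v_n-I_nv_n\|_{h,T}\lesssim\delta|T|^{1/2}$. On $T\subset U_n$ we apply (3.2) to $w_n^+$ and use the zero of $w_n$ to get

$$
\|v_n-I_nv_n\|_{h,T}+h_T^{-1}\|w_n\|_{0,T}\lesssim|T|^{1/2}\|\nabla w_n\|_{\infty,T}\lesssim|w_n|_{1,T}+h_T|T|^{1/2}.
$$

Together with (3.13c), (4.3), and $\eta_n\lesssim1$, this gives

$$
|\langle\mu_n,v_n\rangle|\lesssim\delta^{-1-N/2}\hat\eta_n+\delta+|w|_{1,U_n}+|w_n-w|_1,\qquad\|w\|_{0,U_n}\lesssim\delta+\|w_n-w\|_0 .
$$

Let $n\to\infty$ and then $\delta\to0$. Since $v_n\to\min(\varphi,z)$ in $V$, Lemma 2.1(ii) shows that $\langle\mu,\min(\varphi,z)\rangle=0$.

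If $v\in V$ and $0\le v\le z$, we let $\varphi\to v$ and obtain $\langle\mu,v\rangle=0$. Next let $v\in V_+$ vanish q.e. on $\mathcal A$. Lemma 2.1(i), applied to $-v$, provides $\tilde v_m\to v$ with $\tilde v_m\le t_mz$. Then $0\le\tilde v_m^+\le t_mz$ and $\tilde v_m^+\to v$, so again $\langle\mu,v\rangle=0$. For general $v$, consider $v^+$ and $v^-$. □

**Lemma 4.6.** *For $0\le\varphi\in C^\infty(\bar\Omega)$,*

$$
\limsup_n\int_\Omega\varphi|\nabla(p_n-p)|^2\le\langle\mu,\varphi p\rangle .
$$

*Proof.* Apply $\mu_n$ to (4.6) with $v=\varphi p_n$. By (3.11) and (4.5), the first term is bounded below by a negligible quantity. The second is nonnegative by (3.6), and the third is negligible. Hence $\liminf_n\langle\mu_n,\varphi p_n\rangle\ge0$. As in the analysis of regularization methods [21], we expand

$$
\langle\mu_n,\varphi p_n\rangle=(y^d-y_n,\varphi p_n)-(\nabla p_n,p_n\nabla\varphi)-\int_\Omega\varphi|\nabla p_n|^2 .
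$$

The right-hand side equals $\langle\mu,\varphi p\rangle-\int_\Omega\varphi|\nabla(p_n-p)|^2+o(1)$. □

### 4.3 S-Stationarity of the Limit

The next estimate allows us to use Mignot's argument [16], which rests on the density of $L^2(\Omega)$ in $V^*$, along directions that are only approximately complementary.

**Lemma 4.7.** *Consider a discrete C-stationary point, and let $\zeta\in V_h\cap V_+$, $\tau\in V_+^*$, $w\in L^2(\Omega)$, and $t>0$. With $\ell:=\tau-A\zeta$ and $\gamma:=\langle\sigma_h+t\tau,z_h+t\zeta\rangle$,*

$$
J_h(u_h+tw)-J_h(u_h)\le t\big(\langle\mu_h,\zeta\rangle+\langle\tau,p_h\rangle\big)+C\big(t\|w-\ell\|_*+\gamma^{1/2}+t^2\|w\|_0^2\big). \tag{4.7}
$$

*Proof.* Let $y',z',\sigma'$ belong to the control $u_h+tw$. Set $\tilde y:=y_h-t\zeta$, $\tilde z:=z_h+t\zeta$, and $\tilde\sigma:=\sigma_h+t\tau$. Then $A(y'-\tilde y)=t(w-\ell)+\tilde\sigma-\sigma'$ and $y'-\tilde y=\tilde z-z'$. By the sign conditions,

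$$
\langle\tilde\sigma-\sigma',\tilde z-z'\rangle=\gamma-\langle\tilde\sigma,z'\rangle-\langle\sigma',\tilde z\rangle\le\gamma .
$$

Therefore $|y'-\tilde y|_1\le t\|w-\ell\|_*+\gamma^{1/2}$. The special case $\zeta=0$, $\tau=0$ gives $|y'-y_h|_1\lesssim t\|w\|_0$, and so

$$
J_h(u_h+tw)-J_h(u_h)\le(y_h-y^d,y'-y_h)+t(w,p_h)+Ct^2\|w\|_0^2 .
$$

Replacing $y'$ by $\tilde y$ and $w$ by $\ell$ turns the two linear terms into $t(\langle\mu_h,\zeta\rangle+\langle\tau,p_h\rangle)$. By Lemma 3.2, the error made is bounded as in (4.7). □

**Lemma 4.8.** *Let $v\in V_+$ with $\langle\sigma,v\rangle=0$. There are $\zeta=\zeta_{k,n}\in V_n\cap V_+$ such that $\langle\sigma_n,\zeta\rangle\to0$ as $n\to\infty$ for each $k$, and $|(1-\chi)v-\zeta|_1$ is negligible.*

*Proof.* Set

$$
t_a:=\min\big((\Pi_nv(a))^+,\,2M_nv(a)\big),\qquad\zeta:=\sum_{a\text{ fine}}t_ab_a .
$$

Then $0\le\langle\sigma_n,\zeta\rangle\le2\langle\sigma_n,M_nv\rangle\to0$, by (3.13a) and Lemma 4.4.

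The number $t_a$ lies between $(\Pi_nv(a))^+$ and $M_nv(a)$. Since $v\ge0$, (3.3) and (3.12) give $\|v-t_a\|_{0,\omega_a}\lesssim h_a|v|_{1,\omega_a}$. Hence $e:=(1-\chi)v-\zeta=\sum_{a\text{ fine}}(v-t_a)b_a$ satisfies

$$
|e|_{1,T}\lesssim|v|_{1,\omega_T}. \tag{4.8}
$$

It vanishes outside $L\cup F$. The patches of the elements in $L$ have total measure at most $C/k$, so $|e|_{1,L}$ is negligible.

Call an element $T\subset F$ *good* if $t_a=\Pi_nv(a)$ at all its vertices. There $e=v-\Pi_nv$. By (3.3) and $h_T\le K^{-k}$, the contribution of the good elements is negligible.

Every other element $T\subset F$ has a vertex with $\Pi_nv(a)<0$ or $\Pi_nv(a)>2M_nv(a)$. In both cases $M_nv(a)\le|\Pi_nv(a)-M_nv(a)|$. So (3.3) and (3.12) give $\|v\|_{0,\omega_a}\lesssim h_a|v|_{1,\omega_a}$. Poincaré's inequality on the vertex patches of $T$ then gives $\|v\|_{0,\omega_T}\lesssim h_T|v|_{1,\omega_T}$. The union $U$ of these patches $\omega_T$ thus satisfies $\|v\|_{0,U}\lesssim K^{-k}|v|_1$. By Lemma 2.1(ii), $|v|_{1,U}$ is negligible, and (4.8) completes the proof. □

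**Lemma 4.9.** *Under the assumptions of Theorem 4.1(iii), the conditions (2.4) hold.*

*Proof.* Let $\tau\in V_+^*$ with $\langle\tau,z\rangle=0$. Use (4.7) with $\zeta=0$, for which $\gamma=t\langle\tau,z_n\rangle\to0$. If $t\|w\|_0<r_0$, condition (M) gives

$$
0\le\langle\tau,p\rangle+C\big(\|w-\tau\|_*+t\|w\|_0^2\big).
$$

Letting $t\to0$ and then $w\to\tau$ in $V^*$ shows that $\langle\tau,p\rangle\ge0$. By Lemma 2.1(i), $p\ge0$ q.e. on $\mathcal A$.

Now let $v\in V_+$ with $\langle\sigma,v\rangle=0$, and take $\zeta$ from Lemma 4.8. Put $\varepsilon_k:=\limsup_n|(1-\chi)v-\zeta|_1$, so that $\varepsilon_k\to0$. We fix $k$ and treat $\chi v$ and $\zeta$ separately.

Discrete S-stationarity gives $p_n\ge0$ on active cells. Hence $R_D^{(2)}\ge-|\rho_D^{(2)}|-c_D/h_D$ on all cells. With $c_D=R_D^{(1)}-\rho_D^{(1)}$ and (4.5), we obtain

$$
-\langle\mu_n,\chi v\rangle\le C_k\Big(\hat\eta_n|v|_1+\sum_D\int_Dc_D\chi v\Big)\le C_k'\big(\hat\eta_n|v|_1+|\langle\sigma_n,\chi v\rangle|\big).
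$$

Here $0\le\langle\sigma,\chi v\rangle\le\langle\sigma,v\rangle=0$. Moreover, $\chi v$ is bounded in $V$ for fixed $k$, and $\sigma_n\to\sigma$ in $V^*$. Therefore

$$
\liminf_n\langle\mu_n,\chi v\rangle\ge0. \tag{4.9}
$$

Next, pass to a subsequence realizing $\liminf_n\langle\mu_n,\zeta\rangle$. For fixed $k$, the functions $\chi$ are uniformly Lipschitz and are supported on a bounded number of simplices. Along a further subsequence, the vertices of these simplices and the affine pieces of $\chi$ converge. Then $\chi$ and $\nabla\chi$ converge boundedly a.e., and $(1-\chi)v$ converges in $V$ to some $\bar v$. In particular $\limsup_n|\zeta-\bar v|_1\le\varepsilon_k$.

Use (4.7) with $\tau=0$, for which $\gamma=t\langle\sigma_n,\zeta\rangle\to0$. If $t\|w\|_0<r_0$, condition (M) gives

$$
0\le\liminf_n\langle\mu_n,\zeta\rangle+C\big(\|w+A\bar v\|_*+\varepsilon_k+t\|w\|_0^2\big).
$$

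Let $t\to0$ and then $w\to-A\bar v$. Together with (4.9) and the boundedness of $\mu_n$, this yields $\langle\mu,v\rangle\ge-C\varepsilon_k$, with $C$ independent of $k$. Let $k\to\infty$. □

*Proof of Theorem 4.1.* Lemma 4.4 gives (4.1). Part (i) follows from Lemmas 4.4–4.6. Part (ii) follows from $\operatorname{osc}_n\to0$, Lemma 4.4, and Lemma 4.6 with $\varphi=1$. Part (iii) is Lemma 4.9. □

Since the meshes were arbitrary, we also obtain a qualitative reliability statement. In contrast to [7, Theorem 5.1], it contains no consistency error. It does not control $|p-p_h|_1$, and its modulus is not explicit.

**Corollary 4.10.** *There is a nondecreasing function $\Psi$ with $\Psi(t)\to0$ as $t\to0$, depending only on $\Omega$, the data, and the shape regularity, such that every discrete C-stationary point satisfies*

$$
\inf\big(|y-y_h|_1+\|\sigma-\sigma_h\|_*+\|u-u_h\|_0\big)\le\Psi(\hat\eta_h).
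$$

*The infimum is taken over all C-stationary points $(y,\sigma,u)$.*

*Proof.* C-stationary points exist, by Theorem 4.1 applied to meshes with vanishing mesh size. Let $\Psi(t)$ be the supremum of the left-hand side over all meshes and discrete points with $\hat\eta_h\le t$, where $\sup\emptyset:=0$. It is finite by Lemma 3.2. If it did not tend to zero, we would obtain a sequence contradicting Theorem 4.1. □

## 5 Convergence of the Adaptive Method

Starting from $\mathcal T_0$, the adaptive loop computes an arbitrary discrete C-stationary point on $\mathcal T_n$, evaluates the indicators, marks elements, and refines to obtain $\mathcal T_{n+1}$. We make two assumptions, with fixed $\theta\in(0,1]$ and $\kappa\in(0,1)$.

**(A₁)** Some marked element $T_n$ satisfies $\eta_{T_n}\ge\theta\max_{T\in\mathcal T_n}\eta_T$.

**(A₂)** The meshes are conforming and uniformly shape regular. Each element of $\mathcal T_{n+1}$ either is an unmarked element of $\mathcal T_n$, or lies in some $T\in\mathcal T_n$ and has measure at most $\kappa|T|$.

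Assumption (A₁) covers the maximum strategy and bulk marking by sorted indicators. Assumption (A₂) holds for the usual bisection algorithms.

**Theorem 5.1.** *Under (A₁) and (A₂),*

$$
\max_{T\in\mathcal T_n}\eta_T\to0 .
$$

*Consequently, Theorem 4.1 applies to the adaptive sequence. In particular, $(y_n,\sigma_n,u_n)$ is precompact in $V\times V^*\times L^2(\Omega)$, and all its accumulation points are C-stationary. They are S-stationary if the discrete points are S-stationary and satisfy (M). If there is only one C-stationary point, the whole sequence converges to it.*

The proof rests on a discrete Caccioppoli argument with a doubly logarithmic cutoff.

**Lemma 5.2.** *For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $\Omega$, and the shape regularity, with the following property. Let $q\in V_h$, $g\in L^2(\Omega)$, and $G\in L^2(\Omega)^N$ satisfy*

$$
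q(a)\big((\nabla q-G,\nabla b_a)-(g,b_a)\big)\le0\quad\text{at all interior vertices}. \tag{5.1}
$$

*Then for each $T$ with $h_T\le\delta$ there is a union of elements $U\supset\omega_T$ with $\operatorname{diam}U\le\varepsilon$ and*

$$
|q|_{1,\omega_T}^2\lesssim|q|_1\big(\varepsilon|q|_1+\varepsilon\|g\|_0+\|G\|_{0,U}\big).
$$

*Proof.* Fix $x_0\in T$, let $R_0:=2e\operatorname{diam}\Omega$, and define

$$
r(x):=|x-x_0|+h_T,\qquad\lambda:=\log\log(R_0/r),\qquad\beta:=|\nabla\lambda|=\frac1{r\log(R_0/r)} .
$$

By (3.1), $h_{T'}\lesssim\min_{T'}r$ for every element $T'$. The function $t\log(R_0/t)$ increases on $(0,R_0/e]$, and therefore

$$
\max_{T'}\beta\lesssim\min_{T'}\beta,\qquad\max_{T'}\lambda-\min_{T'}\lambda\lesssim1. \tag{5.2}
$$

Extend $q$ by zero. Leray's inequality for $N=2$ and Hardy's inequality for $N\ge3$ give

$$
\|\beta q\|_0^2\le\int_\Omega\frac{q^2}{|x-x_0|^2\log^2(R_0/|x-x_0|)}\le4|q|_1^2 . \tag{5.3}
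$$

For $s>0$ put $\xi_s:=\min(1,(\lambda-s)^+)$ and $v_s:=I_h(\xi_sq)\in V_h$. If $a_0$ is a vertex of $T'$, then on $T'$

$$
v_s=\xi_s(a_0)q+\sum_{a\in T'}\big(\xi_s(a)-\xi_s(a_0)\big)q(a)b_a .
$$

Since $|\nabla\xi_s|\le\beta$, (5.2) and (5.3) imply

$$
|v_s|_{1,T'}\lesssim m_{T'}:=|q|_{1,T'}+\|\beta q\|_{0,T'},\qquad\sum_{T'}m_{T'}^2\lesssim|q|_1^2 . \tag{5.4}
$$

Let $\Lambda:=\min_{\omega_T}\lambda$. As $r\lesssim h_T$ on $\omega_T$, we have $\Lambda\to\infty$ uniformly as $h_T\to0$. Assume $\Lambda\ge4$. For $s\in[\Lambda/2,\Lambda-1]$ we have $\xi_s=1$ on $\omega_T$.

Call $T'$ *cut* if $\xi_s$ is neither identically $0$ nor identically $1$ on $T'$. This requires $\min_{T'}\lambda-1<s<\max_{T'}\lambda$, which by (5.2) confines $s$ to an interval of bounded length. Averaging over $[\Lambda/2,\Lambda-1]$, we find $s$ such that

$$
\sum_{T'\text{ cut}}m_{T'}^2\lesssim\Lambda^{-1}|q|_1^2 .
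$$

Multiply (5.1) by $\xi_s(a)\ge0$ and sum over the interior vertices. On elements that are not cut, $v_s$ equals $q$ or $0$. Hence

$$
|q|_{1,\omega_T}^2\le(\nabla q,\nabla v_s)+C\Lambda^{-1}|q|_1^2\le(g,v_s)+(G,\nabla v_s)+C\Lambda^{-1}|q|_1^2 .
$$

Let $U$ be the union of the elements on which $\xi_s\not\equiv0$. Each of them contains a point with $\lambda>\Lambda/2$, so $\operatorname{diam}U\lesssim\exp(-e^{\Lambda/2})$. The function $v_s$ is supported in $U$. By (5.4) and Friedrichs' inequality, $|v_s|_1\lesssim|q|_1$ and $\|v_s\|_0\lesssim\operatorname{diam}(U)\,|q|_1$. Choose $\delta$ so small that $\Lambda\ge\max(4,1/\varepsilon)$ and $\operatorname{diam}U\le\varepsilon$. □

**Lemma 5.3.** *We have $\eta_T\to0$ as $h_T\to0$, uniformly over all meshes, elements, and discrete C-stationary points.*

*Proof.* By (3.3), (3.4), and (3.10) with $\varphi=0$,

$$
\eta_T\lesssim h_T+|z_h|_{1,\omega_T}+|p_h|_{1,\omega_T}+|\psi_h|_{1,\omega_T}+|\psi|_{1,\omega_T}+\|u^d\|_{0,\omega_T}.
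$$

For any union $U$ of elements, $|\psi_h|_{1,U}\lesssim|\psi|_{1,U'}$ for a set $U'$ with $|U'|\lesssim|U|$. Thus $|\psi_h|_{1,U}\to0$ uniformly as $|U|\to0$. The last three terms are therefore uniformly small.

By (3.6), condition (5.1) holds for $(q,g,G)=(p_h,\,y^d-y_h,\,0)$. By (3.5), it holds for $(q,g,G)=(z_h,\,-f-u_h,\,\nabla\psi_h)$. Lemmas 5.2 and 3.2 now show that $|p_h|_{1,\omega_T}$ and $|z_h|_{1,\omega_T}$ are uniformly small as well. □

*Proof of Theorem 5.1.* By (A₂), the elements of all meshes form a forest with roots in $\mathcal T_0$. The elements of generation $m$ have disjoint interiors and measure at most $\kappa^m|\Omega|$. Hence only finitely many elements have measure above any given positive number.

The elements $T_n$ from (A₁) are pairwise distinct, because a marked element never reappears. Thus $|T_n|\to0$, and $h_{T_n}\to0$ by shape regularity. Lemma 5.3 gives

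$$
\max_{T\in\mathcal T_n}\eta_T\le\theta^{-1}\eta_{T_n}\to0 .
$$

In particular $\hat\eta_n\to0$, and the remaining assertions follow from Theorem 4.1. □

## 6 Examples

In both examples $\psi=u^d=0$.

**Example 6.1.** *Theorem 4.1 fails for the unmodified estimator of [7].* Let $N=2$ and $y^d=0$, and take a mesh in which every triangle has an interior vertex. Let $f=1+g$, where $g\in L^2(\Omega)$ is orthogonal to $W_h$ and scaled so that $f<0$ on a set of positive measure.

Then $y_h=u_h=p_h=0$ is the discrete global minimizer, and $\sigma_h(a)=(1,b_a)>0$ at all interior vertices. The residual estimator and the oscillation terms of [7] all vanish. Yet $(y,u)=(0,0)$ violates (2.2), since $\sigma=f\notin V_+^*$. The constant sequence of meshes is therefore a counterexample, and a loop controlled by that estimator stops at an infeasible point.

**Example 6.2.** *Condition (M) cannot be omitted, even for strict discrete local minimizers.* Let $(x_j)$ be dense in $\Omega$, and let $\varphi\in\mathcal D(\Omega)\setminus\{0\}$ with $0\le\varphi\le1$. Points have zero capacity. So there are nonnegative $w_j\in H^1(\Omega)$, equal to $1$ on open neighborhoods $O_j\subset\Omega$ of $x_j$, with $\sum_j\|w_j\|_1<\|\varphi\|_0$. The function

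$$
v:=\Big(\varphi-\sum_jw_j\Big)^+\in V_+
$$

is nonzero and vanishes on the dense open set $O:=\bigcup_jO_j$. Let $f$ be the characteristic function of $O$, and let $y^d=-1$.

On every mesh, $(f,b_a)>0$ at all interior vertices. Hence $S_hu=0$ for all sufficiently small $u$. It follows that $u_h=0$ is a strict local minimizer and a discrete S-stationary point. The limit has $y=u=p=0$, $\sigma=f$, and $\mu=-1$, and it is C-stationary. It is not S-stationary, because $\langle\sigma,v\rangle=0$ while $\langle\mu,v\rangle<0$.
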